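# Stationarity under Lipschitz Substitutions of Bounded Volume Distortion and Its Application to Optimization with Nonsmooth Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clarke stationarity, and its finite version due to Goldstein, can be created or destroyed by rewriting a nonsmooth program in other variables. We introduce a stationarity measure for Lipschitz functions, defined through the kernels of integral smoothings. It dominates the Goldstein measure, characterizes the limiting subdifferential exactly, and grows by at most the factor $\kappa\sqrt\Lambda$ under a bi-Lipschitz substitution with Lipschitz constant $\kappa$ and volume distortion $\Lambda$. For a globally Lipschitz function of $d$ variables that is bounded below, a randomized method uses $O(\Lambda d\delta^{-1}\epsilon^{-3})$ function values on average, up to logarithms. With probability at least $3/4$, it returns a ball of radius $\delta$ that is Goldstein stationary to accuracy $3\kappa\epsilon$ after every such substitution at once. The factor $\Lambda$ is necessary, up to logarithms, even when subgradients are available. We apply these results to equality-constrained programs that have a global Lipschitz implicit function or satisfy a uniform constraint qualification, and to bi-Lipschitz equations of bounded volume distortion.

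**Key Words.** Integral smoothing, Goldstein stationarity, limiting subdifferential, bi-Lipschitz substitutions, generalized Karush-Kuhn-Tucker conditions, implicit programming, oracle complexity.

## 1. Introduction

A program of the form

$$(\mathcal P)\qquad \min f(y,z),\quad\text{s.t. } F(y,z)=0,$$

where $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is Lipschitz, can be written in many equivalent ways. One may perturb the constraint, smooth it, or eliminate $y$ through an implicit function $y(z)$. Ralph and Xu (Ref. 1) compared the generalized Karush-Kuhn-Tucker (GKKT) conditions of six such programs, based on the Clarke calculus (Ref. 2). They asked whether numerical methods applied to different programs produce the same stationary points. The conditions do differ: they gave a GKKT point of $(\mathcal P)$ that is not stationary for the implicit program $\min_z f(y(z),z)$. The reverse also happens; see Example 5.1.

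The same defect is present in the complexity theory developed since then. That theory is built on the Goldstein condition (Ref. 3), which asks that some convex combination of gradients from a ball of radius $\delta$ have norm at most $\epsilon$. The condition can be met with $O(\delta^{-1}\epsilon^{-3})$ gradients (Refs. 4–5), or with $O(d\delta^{-1}\epsilon^{-3})$ noisy function values in dimension $d$ (Ref. 6); see Ref. 7 for inequality constraints. However, a piecewise linear shear can turn a Goldstein stationary ball into a region on which the objective decreases at a constant rate in a fixed direction.

Stationarity for the limiting subdifferential (Ref. 8) does not depend on the variables, and random exploration can sharpen the stationarity of limit points (Ref. 9). But getting close to an approximately stationary point takes exponentially many queries (Ref. 10).

In this paper, we determine how much independence of the formulation can be obtained in finite time, and at what cost. There are three parts.

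(a) We define a measure $\theta$ that lies between the Goldstein measure and the distance from zero to the nearby limiting subgradients. It vanishes exactly when the latter does (Theorem 3.2). Under a bi-Lipschitz substitution with Lipschitz constant $\kappa$, whose Jacobian determinants have ratio at most $\Lambda$, it grows by at most the factor $\kappa\sqrt\Lambda$ (Theorem 3.1).

(b) For a globally Lipschitz objective that is bounded below, we make $\theta$ small using function values only (Theorem 4.1). At an expected cost of $O(\Lambda d\delta^{-1}\epsilon^{-3})$, up to logarithms, the output is with probability $3/4$ approximately stationary after all these substitutions, none of which is known to the method. For $\Lambda=1$, this is the cost in Ref. 6 of the Goldstein condition in one coordinate system. The linear dependence on $\Lambda$ is optimal up to logarithms (Theorem 4.2).

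(c) If $(\mathcal P)$ has a global Lipschitz implicit function, then almost surely the accumulation points of the method satisfy the GKKT conditions of every regular formulation (Theorem 5.1). Under a uniform constraint qualification, the implicit function is not needed for a guarantee at finite accuracy (Theorem 5.2). Bi-Lipschitz equations can be solved at a cost polynomial in the dimension and the condition number and nearly linear in $\Lambda$, even if their Clarke Jacobians contain singular matrices (Theorem 5.3).

Several ingredients come from other fields. The quadratic form behind $\theta$ is that of the Witten Laplacian (Ref. 11). It is also a relative Fisher information, which was proposed as a stationarity measure for sampling in Ref. 12. The method is the proximal sampler (Refs. 13–14), whose average Fisher information was bounded for smooth potentials in Ref. 15. Its implementation follows the rejection idea of Ref. 16. Vector fields were used to analyze the escape of Langevin dynamics in Ref. 17, and random walks on measure-preserving bi-Lipschitz images of convex sets were studied in Ref. 18. To our knowledge, the local measure $\theta$, its relation to the limiting subdifferential, and the resulting complexity bounds are new.

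We use the following notation. The Euclidean and operator norms are written $\|\cdot\|$, and the $L^2$ norm is written $\|\cdot\|_2$. The open ball is $B(x,\delta)$, and $|A|$ is the volume of a set $A$. We write $\partial$ for the Clarke generalized gradient or Jacobian and $\partial_M$ for the limiting (Mordukhovich) subdifferential. Gradients of Lipschitz functions are understood almost everywhere (a.e.). From Section 2 on, the constants in $O(\cdot)$ are absolute, and $\tilde O(N)$ means $O(N\log^2(2N))$.

## 2. Preliminaries

Let $U\subset\mathbb R^d$ be bounded and open, and let $g$ be Lipschitz on $U$. The two classical measures of stationarity are

$$\Gamma(g,U)=\operatorname{dist}\Big(0,\operatorname{conv}\bigcup_{x\in U}\partial g(x)\Big),\qquad \mu(g,U)=\inf_{x\in U}\operatorname{dist}(0,\partial_Mg(x)).$$

The first is the Goldstein measure. The second can be expressed through the slope

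$$\operatorname{sl}g(x)=\limsup_{x'\to x}\frac{(g(x)-g(x'))_+}{\|x-x'\|}.$$

A Fréchet subgradient $v$ at $x$ gives $\operatorname{sl}g(x)\le\|v\|$, and limiting subgradients are limits of Fréchet subgradients. Conversely, if $\operatorname{sl}g(x)<c$, then $x$ is a local minimizer of $g+c\|\cdot-x\|$. The sum rule (Ref. 8, Corollary 10.9) then gives $\operatorname{dist}(0,\partial_Mg(x))\le c$. Hence,

$$\mu(g,U)=\inf_{x\in U}\operatorname{sl}g(x).\tag{1}$$

**Definition 2.1.** A test pair on $U$ consists of a number $T>0$ and a nonzero Lipschitz function $u$ with compact support in $U$. Its residual for $g$ is

$$R=u\nabla g+2T\nabla u.$$

The kernel measure of $g$ on $U$ is

$$\theta(g,U)=\inf\ \|R\|_2/\|u\|_2,$$

where the infimum is over all test pairs. For $\epsilon\ge0$, we put

$$\theta_\epsilon(g,U)=\inf\{\theta(g+h,U):\ h\text{ is }\epsilon\text{-Lipschitz}\}.$$

To interpret this, let $\|u\|_2=1$ and regard $\Phi=u^2$ as the kernel of an integral smoothing, as in Ref. 1, Example 2.1. Then,

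$$\|R\|_2^2=\int\|\nabla g+T\nabla\log\Phi\|^2\,\Phi.$$

The mean of the vector $\nabla g+T\nabla\log\Phi$ under $\Phi$ is $\int\Phi\nabla g$, which is the gradient of the smoothing. Smoothing methods make this mean small. We ask instead that the same vector be small in mean square, and we let the kernel adapt to $g$.

**Lemma 2.1.** The following statements hold:

(a) $\theta(g,U)$ does not increase when $U$ is enlarged, and $\theta_\epsilon(g,U)\le\theta(g,U)\le\theta_\epsilon(g,U)+\epsilon$;

(b) $\Gamma(g,U)\le\theta(g,U)$;

(c) let $a$ be a measurable function and $b$ a measurable vector field on $U$, with $\operatorname{div}b\ge0$ in the sense of distributions; if, for some $c>0$,

$$1\le a\le\Lambda,\qquad\|b\|\le\kappa a,\qquad b^T\nabla g\le-ca\quad\text{a.e.},$$

then $\theta(g,U)\ge c/(\kappa\sqrt\Lambda)$.

**Proof.** Part (a) follows from the definition and the triangle inequality. In the other parts, take a test pair with $\|u\|_2=1$.

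Part (b). Since $\int u\nabla u=0$, we have $\int u^2\nabla g=\int uR$. The left side lies in the closed convex hull of the gradients of $g$ on $U$. The right side has norm at most $\|R\|_2$.

Part (c). Mollifying $u^2$ shows that $\int b^T\nabla(u^2)\le0$. Therefore,

$$c\int au^2\le-\int u^2b^T\nabla g\le-\int u\,b^TR\le\kappa\Big(\Lambda\int au^2\Big)^{1/2}\|R\|_2.$$

The claim follows because $\int au^2\ge1$. □

**Definition 2.2.** A $(\kappa,\Lambda)$-substitution onto $U$ is a bi-Lipschitz map $\Psi$ from an open set $V\subset\mathbb R^d$ onto $U$ that is $\kappa$-Lipschitz and satisfies

$$\operatorname{ess\,sup}|\det\nabla\Psi|\le\Lambda\ \operatorname{ess\,inf}|\det\nabla\Psi|.$$

We refer to $\Lambda$ as the volume distortion.

For instance, the map $(w,z)\mapsto(w+y(z),z)$, which flattens the graph of a Lipschitz implicit function, has $\Lambda=1$. So does every composition of such maps.

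**Example 2.1.** The function

$$g(z)=\big|z_2-2|z_1|\big|+|z_1-1|/4$$

is a translate of a function of Nesterov studied in Ref. 19. Its gradients near the origin are $(\pm2-1/4,\pm1)$, with all four choices of sign. Thus, $0\in\partial g(0)$ and $\Gamma(g,B(0,\delta))=0$ for every $\delta$. The $(3,1)$-substitution $\Psi(w)=(w_1,w_2+2|w_1|)$ gives

$$g(\Psi(w))=|w_2|+|w_1-1|/4,$$

whose Goldstein measure is at least $1/4$ on every open subset of $\{w_1<1\}$.

## 3. Kernel Stationarity of a Lipschitz Function

In this section, we show that $\theta$ is free of the defect in Example 2.1, and we identify the subdifferential that it measures.

**Theorem 3.1.** Let $\Psi:V\to U$ be a $(\kappa,\Lambda)$-substitution. Then, for every $\epsilon\ge0$,

$$\Gamma(g\circ\Psi,V)\le\theta(g\circ\Psi,V)\le\kappa\epsilon+\kappa\sqrt\Lambda\,\theta_\epsilon(g,U).\tag{2}$$

**Proof.** Let $(u,T)$ be a test pair on $U$ with residual $R$. Then, $(u\circ\Psi,T)$ is a test pair on $V$. Since $\Psi^{-1}$ preserves null sets, the chain rule holds a.e., and the residual of this pair for $g\circ\Psi$ is $\nabla\Psi^T(R\circ\Psi)$. Let $J=\operatorname{ess\,inf}|\det\nabla\Psi|>0$. By change of variables,

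$$\|\nabla\Psi^T(R\circ\Psi)\|_2^2\le\kappa^2\|R\|_2^2/J,\qquad\|u\circ\Psi\|_2^2\ge\|u\|_2^2/(\Lambda J).$$

With Lemma 2.1(b), this proves (2) for $\epsilon=0$. In general, apply this case to $g+h$, where $h$ is $\epsilon$-Lipschitz, and note that $h\circ\Psi$ is $\kappa\epsilon$-Lipschitz. □

In Example 2.1, we obtain $\theta(g,B(0,\delta))\ge1/12$ for all $\delta\le1$. The next theorem shows that $\theta$ rejects every point that is not stationary in the limiting sense.

**Theorem 3.2.** Let $g$ be $L$-Lipschitz on an open ball $U\subset\mathbb R^d$. Then,

$$\theta(g,U)\le\mu(g,U)\le5L\,\big(\theta(g,U)/L\big)^{2/(d+2)}.\tag{3}$$

**Proof.** We begin with the first inequality. Let $c>\mu(g,U)$. By (1), there are $x\in U$ and $r,\alpha>0$ such that the closed ball of radius $r$ about $x$ lies in $U$ and

$$h=g-g(x)+c\|\cdot-x\|$$

is at least $\alpha$ on its boundary. Let

$$u=(e^{-h/2T}-e^{-\alpha/2T})_+$$

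on this ball, and let $u=0$ elsewhere. The residual vanishes a.e. on $\{u=0\}$. On $\{u>0\}$, it is

$$R=-cu\,\nabla\|\cdot-x\|-e^{-\alpha/2T}\nabla h.$$

Thus, $\|R\|_2\le c\|u\|_2+Ce^{-\alpha/2T}$, with $C$ independent of $T$. For small $T$, the function $u$ is bounded below on $B(x,T)$ by a positive constant independent of $T$. Hence, $\|u\|_2^2\ge C'T^d$ with $C'>0$. Letting $T\downarrow0$ gives $\theta(g,U)\le c$.

For the second inequality, we construct descent curves that do not concentrate volume too much, and we integrate the residual along them. Such families resemble the test plans of Ref. 20. We may assume that $\mu(g,U)>0$. Fix

$$0<c<c'<\mu(g,U)\le L.$$

Let $P$ be the projection onto the closure of $U$, and extend $g$ to $\mathbb R^d$ by the formula $g(Px)-L\|x-Px\|$. The extension is $2L$-Lipschitz, and its slope exceeds $c'$ at every point.

Fix $r>0$. For any $x$, a minimizer of $g+c'\|\cdot-x\|$ over the closed ball of radius $r$ about $x$ cannot be interior, because the slope there would be at most $c'$. Hence, this ball contains a point where $g\le g(x)-c'r$. Take a dense sequence $(q_j)$ in $B(0,r)$. Define $S(x)=x+q_j$, where $j$ is the first index with

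$$g(x+q_j)\le g(x)-cr.$$

The map $S$ is Borel. Let $\xi_t(x)$, $t\ge0$, be the polygonal curve that passes through $x,S(x),S^2(x),\ldots$ at the times $0,r,2r,\ldots$. Its speed is at most 1, and

$$g(\xi_t(x))\le g(x)-ct+3Lr.$$

Let $v$ be uniformly distributed in the unit ball, and put

$$\zeta_t=\xi_t(x)+(ct/4L)v.$$

This curve starts at $x$, has speed at most $5/4$, and satisfies

$$g(\zeta_t)\le g(x)-ct/2+3Lr.\tag{4}$$

For fixed $x$ and $t>0$, the point $\zeta_t$ is uniform in a ball of radius $ct/4L$ contained in $B(x,5t/4)$. By the Fubini theorem, for every Borel function $\psi\ge0$,

$$\int\mathbb E\,\psi(\zeta_t)\,dx\le(5L/c)^d\int\psi.\tag{5}$$

Now let $(u,T)$ be a test pair, and put $w=ue^{g/2T}$. Define

$$\rho(x)=2Te^{-g(x)/2T}\limsup_{x'\to x}\frac{|w(x')-w(x)|}{\|x'-x\|}.$$

This is a Borel function equal to $\|R\|$ a.e. By (4), each curve eventually stays outside the support of $w$. Integrating the derivative of $w(\zeta_t)$ and using (4), we obtain

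$$|u(x)|\le\frac5{8T}\,e^{3Lr/2T}\int_0^\infty e^{-ct/4T}\rho(\zeta_t)\,dt.$$

Take the $L^2$ norm in $(x,v)$, and apply the Minkowski inequality and (5). This gives

$$\|u\|_2\le\frac5{2c}\,e^{3Lr/2T}(5L/c)^{d/2}\|R\|_2.$$

Letting $r\downarrow0$, we find that

$$\theta(g,U)\ge2L(c/5L)^{(d+2)/2}.$$

The result follows as $c\uparrow\mu(g,U)$. □

Since $\partial_Mg$ has a closed graph, we obtain the following description of it.

**Corollary 3.1.** Let $g$ be Lipschitz near $x$. Then:

(a) $v\in\partial_Mg(x)$ if and only if $\theta(g-\langle v,\cdot\rangle,B(x,\delta))=0$ for all small $\delta>0$;

(b) if $x_k\to x$, $\delta_k\downarrow0$, and $\theta(g,B(x_k,\delta_k))\to0$, then $0\in\partial_Mg(x)$.

Section 4 of Ref. 1 asks how the smoothing parameter might be restricted in order to recover a nonconvex subdifferential. For the limiting subdifferential, Corollary 3.1 achieves this by restricting the kernel.

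The second inequality in (3) must deteriorate with the dimension, in view of Theorem 4.1 below and the lower bound of Ref. 10. For two classes that include many piecewise smooth functions, the dimension disappears.

**Proposition 3.1.** Let $g$ be $L$-Lipschitz on $\mathbb R^d$, and let $U$ be an open ball.

(a) Suppose that, a.e. on $U$, $\nabla g$ is within distance $\sigma$ of a subspace $E$ of dimension $k\ge1$. Then,

$$\mu(g,U)\le\sigma+5L\big(\theta(g,U)/L\big)^{2/(k+2)}.$$

(b) Suppose that $\Psi$ is a $(\kappa,\Lambda)$-substitution from a bounded open box $V$ onto a set $U'\supset U$, that $\Psi^{-1}$ is $\kappa'$-Lipschitz, and that $g(\Psi(w))=\sum_ih_i(w_i)$. Then,

$$\mu(g,U')\le\kappa\kappa'\sqrt\Lambda\,\theta(g,U).$$

**Proof.** Part (a). Let $\theta'>\theta(g,U)$, and choose a test pair with $\|R\|_2<\theta'\|u\|_2$. By the Fubini theorem, the same strict inequality holds for the restrictions of $u$ and $g$ to some plane parallel to $E$. By Theorem 3.2 on that plane, the restriction of $g$ has slope less than $5L(\theta'/L)^{2/(k+2)}$ at some point of $U$. Since $g$ is $\sigma$-Lipschitz in $U$ along $E^\perp$, its full slope at that point is larger by at most $\sigma$. Now use (1).

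Part (b). Let $h=g\circ\Psi$, and let $s_i$ be the infimum of the slope of $h_i$. By (1) and the Cauchy-Schwarz inequality, $\mu(h,V)\le\|s\|$.

If $s_i>0$, then $h_i$ has no local minimizer. Hence, it increases up to some point $t_i$, possibly an endpoint, and decreases afterward, with $|h_i'|\ge s_i$ a.e. Put $b_i(w)=s_i\operatorname{sign}(w_i-t_i)$, and put $b_i=0$ if $s_i=0$. Then,

$$\operatorname{div}b\ge0,\qquad\|b\|\le\|s\|,\qquad b^T\nabla h\le-\|s\|^2.$$

Lemma 2.1(c) gives $\|s\|\le\theta(h,V)$. Finally, $\mu(g,U')\le\kappa'\mu(h,V)$ by (1). Theorem 3.1 and Lemma 2.1(a) complete the proof. □

Part (a) applies to a continuous selection of $k\le d$ smooth functions whose gradients vary by at most $\sigma$ on $U$. Part (b) applies, with $\Lambda=1$, to the implicit program with an affine objective and the constraints

$$y_i=\Big|a_i^Tz+\sum_{j<i}l_{ij}y_j\Big|,\qquad i=1,\ldots,n,$$

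where the $a_i$ are linearly independent. The new variables are the arguments of the absolute values, completed by linear functions of $z$. Here, the reduced objective may have $2^n$ pieces.

## 4. Computation of Kernel Stationary Points

Throughout this section, we allow noisy evaluations. We assume that

$$g(x)=\mathbb E\,G(x,\omega),\qquad G(\cdot,\omega)\text{ is }L\text{-Lipschitz on }\mathbb R^d,\qquad g(x_0)-\inf g\le\Delta,\tag{6}$$

where $x_0$, $L$, and $\Delta$ are known. An oracle call at a pair $(x,x')$ draws a fresh $\omega$ and returns $G(x,\omega)-G(x',\omega)$. Exact evaluation is the case $G=g$.

Let $\delta>0$ and $0<\eta\le\epsilon\le L$. Put

$$T=\frac{\epsilon\delta}{6\,[d+\log(24\epsilon^2/\eta^2)]},\qquad\beta=4\log(45KL^2/\eta^2),\qquad s=\frac T{L\sqrt\beta},\tag{7}$$

where $K$ is the least positive integer such that

$$K\ge12\beta L^2\eta^{-2}\,[\Delta/T+d\log(11K)].\tag{8}$$

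Let $\varphi$ be the density of the normal distribution $\mathcal N(0,s^2I)$.

**Algorithm 4.1.** Draw $X_0$ from $\mathcal N(x_0,s^2I)$. For $k=0,\ldots,K-1$, carry out the following steps.

Step 1. Draw $Y$ from $\mathcal N(X_k,s^2I)$, and then draw $Z$ from $\mathcal N(Y,s^2I)$.

Step 2. Draw $W$ from $\mathcal N(Y,s^2I)$, and draw a Poisson variable $\ell$ with mean 2. Make $\ell$ oracle calls at $(W,Z)$. Divide the answers by $T$ and project them onto $[-1,1]$, obtaining $D_1,\ldots,D_\ell$.

Step 3. With probability $\prod_{j=1}^\ell[(1-D_j)/2]$, set $X_{k+1}=W$. Otherwise, return to Step 2.

The output $X$ is chosen uniformly from $X_1,\ldots,X_K$.

**Theorem 4.1.** Assume (6). The output of Algorithm 4.1 satisfies

$$\mathbb E\,\theta_\epsilon(g,B(X,\delta))^2\le\eta^2.$$

The expected number of oracle calls is at most $15K$, and

$$K=\tilde O\Big(\frac{dL^2}{\eta^2}\Big(1+\frac\Delta{\epsilon\delta}\Big)\Big).\tag{9}$$

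The function $x\mapsto\theta_\epsilon(g,B(x,\delta))$ is upper semicontinuous, because a test pair on a ball is also one on all nearby balls. Hence, the expectation is well defined.

The proof uses three lemmas. The first compares Steps 2 and 3 with exact sampling from the density

$$q_y(x)=\frac{\pi(x)\varphi(x-y)}{(\pi*\varphi)(y)},\qquad\pi=e^{-g/T}.$$

We do not assume that $\pi$ is integrable. We use Gaussian concentration (Ref. 21, Theorem 5.5): if $h$ is $L$-Lipschitz and $W$ has distribution $\mathcal N(y,s^2I)$, then

$$\mathbb E\exp\big(t[h(W)-\mathbb Eh(W)]/T\big)\le\exp(t^2/2\beta),\qquad t\in\mathbb R.\tag{10}$$

**Lemma 4.1.** One iteration makes at most $2e^2$ oracle calls on average. Given $Y=y$, the distribution of $X_{k+1}$ is within total variation distance $15e^{-\beta/4}$ of $q_y$.

**Proof.** Put

$$H_\omega=[G(W,\omega)-G(Z,\omega)]/T.$$

Let $H$ be its mean over $\omega$, and let $D$ be the mean over $\omega$ of its projection onto $[-1,1]$. Given $W$ and $Z$, the probability of acceptance is

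$$\sum_{\ell\ge0}e^{-2}\frac{2^\ell}{\ell!}\Big(\frac{1-D}2\Big)^\ell=e^{-1-D}\ge e^{-2}.$$

The first claim follows from the Wald identity.

Given $Z$, the accepted point has density proportional to $e^{-D}\varphi(\cdot-y)$, whereas $q_y$ is proportional to $e^{-H}\varphi(\cdot-y)$. For nonnegative functions $a$ and $a'$, the total variation distance between their normalizations is at most $\int|a-a'|/\int a$. Since $e^{-D}\ge e^{-1}$, averaging over $Z$ bounds the distance in question by

$$e\,\mathbb E|e^{-D}-e^{-H}|.$$

We have $|H-D|\le\mathbb E_\omega(|H_\omega|-1)_+$. By the Jensen inequality, for every $t\ge1$,

$$|e^{-D}-e^{-H}|\le e\,\mathbb E_\omega\big[e^{(|H_\omega|-1)_+}-1\big]\le e\,\mathbb E_\omega e^{t(|H_\omega|-1)}.$$

Given $Y$, the points $W$ and $Z$ are independent and identically distributed. Thus, (10) gives $\mathbb Ee^{t|H_\omega|}\le2e^{t^2/\beta}$ for each $\omega$. With $t=\beta/2\ge1$, the distance is at most $2e^2e^{-\beta/4}$. □

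By the exact chain, we mean the variant of Algorithm 4.1 in which $X_{k+1}$ is drawn from $q_Y$. Let $p_k$ be the density of its $k$th iterate. For a positive, locally Lipschitz density $p$, write

$$I(p)=\int\|\nabla g+T\nabla\log p\|^2\,p.$$

**Lemma 4.2.** The densities $p_k$ are positive and locally Lipschitz, and

$$\sum_{k=1}^KI(p_k)\le2\beta L^2\,[\Delta/T+d\log(11K)].$$

**Proof.** Put $r=p_k*\varphi$ and $h=r/(\pi*\varphi)$. Then,

$$p_{k+1}=\pi\cdot(h*\varphi).\tag{11}$$

Since $g$ is Lipschitz, $q_y(x)$ is bounded above and below by multiples of Gaussian densities in $x-y$, uniformly in $y$. By induction, $p_k$, $r$, and $h$ have Gaussian upper and lower bounds. Consequently, $h*\varphi$ is smooth and positive, and the entropy integrals below converge absolutely.

Let $\mathcal F(p)=\int p\log(p/\pi)$. The function $(a,b)\mapsto a\log(a/b)$ is convex, so the Jensen inequality gives

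$$\mathcal F(p_k)\ge\int r\log h=\int\pi\cdot\big((h\log h)*\varphi\big).\tag{12}$$

For each $x$, consider the probability density

$$\nu_x(y)=h(y)\varphi(y-x)/(h*\varphi)(x).$$

Let $E(x)$ be its relative entropy with respect to $\mathcal N(x,s^2I)$. From (11) and (12),

$$\mathcal F(p_k)-\mathcal F(p_{k+1})\ge\int E\,p_{k+1}.$$

The mean of $\nu_x$ is $x+s^2v$, where

$$v=\nabla\log(h*\varphi)(x)=\nabla\log p_{k+1}(x)+\nabla g(x)/T\quad\text{a.e.}$$

The relative entropy of $\nu_x$ with respect to $\mathcal N(x+s^2v,s^2I)$ equals $E(x)-s^2\|v\|^2/2$, and it is nonnegative. Therefore,

$$\mathcal F(p_k)-\mathcal F(p_{k+1})\ge\frac{s^2}{2T^2}I(p_{k+1})=\frac{I(p_{k+1})}{2\beta L^2}.\tag{13}$$

It remains to bound the total decrease of $\mathcal F$. By (10) and the Jensen inequality, the density of $q_y$ relative to $\mathcal N(y,s^2I)$ has second moment at most $e^{2/\beta}\le e$. By the Cauchy-Schwarz inequality,

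$$\int\|x-y\|^2q_y(x)\,dx\le s^2\sqrt{e\,d(d+2)}\le3s^2d.$$

Each increment of the exact chain thus has root mean square at most $3s\sqrt d$. Hence,

$$\mathbb E\|X_K-x_0\|^2\le(4K)^2s^2d.$$

A normal distribution maximizes entropy for a given second moment. So, the entropy of $p_K$ exceeds that of $p_0$ by at most $d\log(4K)$. Also,

$$\mathbb Eg(X_0)-\mathbb Eg(X_K)\le\Delta+Ls\sqrt d\le\Delta+Td.$$

It follows that

$$\mathcal F(p_0)-\mathcal F(p_K)\le\Delta/T+d\log(11K).$$

Summing (13) completes the proof. □

The last lemma turns a bound for a distribution into a bound at the points drawn from it. It is a variant of the localization technique for Schrödinger operators (Ref. 22, Chapter 3).

**Lemma 4.3.** Let $p$ be a positive, locally Lipschitz density, and let $T$ be as in (7). Then,

$$\int\theta_\epsilon(g,B(x,\delta))^2\,p(x)\,dx\le2I(p)+\eta^2/3.$$

**Proof.** Let $A=\epsilon\delta/6T=d+\log(24\epsilon^2/\eta^2)$, and put

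$$\chi(x)=(e^{-\epsilon\|x\|/2T}-e^{-A})_+.$$

This function is positive exactly on $B(0,\delta/3)$. Since $A\ge2$, it is at least $e^{-A/2}/2$ on $B(0,\delta/6)$. Thus,

$$\|\chi\|_2^2\ge2^{-d-2}e^{-A}\,|B(0,\delta/3)|.\tag{14}$$

Let $u=\sqrt p$ and $R=u\nabla g+2T\nabla u$, so that $\|R\|_2^2=I(p)$. For $a\in\mathbb R^d$, put $u_a=u\chi(\cdot-a)$. The residual of $(u_a,T)$ for the function $g+\epsilon\|\cdot-a\|$ is

$$R_a=\chi(\cdot-a)R-\epsilon e^{-A}u\,\mathbf 1_{B(a,\delta/3)}\nabla\|\cdot-a\|.$$

Hence,

$$\int\|R_a\|_2^2\,da\le2\|\chi\|_2^2\,I(p)+2\epsilon^2e^{-2A}|B(0,\delta/3)|.\tag{15}$$

If $u_a(x)\ne0$, then $(u_a,T)$ is a test pair on $B(x,\delta)$, and so

$$\theta_\epsilon(g,B(x,\delta))^2\le\|R_a\|_2^2/\|u_a\|_2^2.$$

Multiply by $u_a(x)^2$ and integrate in $x$ and $a$. This gives

$$\|\chi\|_2^2\int\theta_\epsilon(g,B(x,\delta))^2p(x)\,dx\le\int\|R_a\|_2^2\,da.$$

By (14) and (15), the integral in the statement is at most $2I(p)+8\epsilon^22^de^{-A}$. The last term is at most $\eta^2/3$. □

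**Proof of Theorem 4.1.** By Lemmas 4.2 and 4.3 and by (8), the expectation for the exact chain is at most $2\eta^2/3$. By Lemma 4.1, the two chains can be coupled so that they differ with probability at most

$$15Ke^{-\beta/4}=\eta^2/(3L^2).$$

Since $\theta_\epsilon\le\theta\le\mu\le L$, this adds at most $\eta^2/3$ to the expectation.

The number of calls follows from Lemma 4.1. Finally, let $N\ge1$ be the argument of $\tilde O$ in (9). The right side of (8) is $O(N\log^2(2KN))$, which gives (9). □

Taking $\eta=\epsilon/\sqrt\Lambda$ and using the Markov inequality and Theorem 3.1, we obtain the main consequence.

**Corollary 4.1.** Assume (6), and let $\Lambda\ge1$, $\delta>0$, and $0<\epsilon\le L$. With an expected number

$$\tilde O\Big(\frac{\Lambda dL^2}{\epsilon^2}\Big(1+\frac\Delta{\epsilon\delta}\Big)\Big)$$

of oracle calls, one can compute a point $X$ such that the following holds with probability at least $3/4$. For every $\kappa$ and every $(\kappa,\Lambda)$-substitution $\Psi:V\to B(X,\delta)$,

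$$\Gamma(g\circ\Psi,V)\le\theta(g\circ\Psi,V)\le3\kappa\epsilon.$$

**Remark 4.1.** For $\Lambda=1$ and $\Delta\ge\epsilon\delta$, this is the bound $O(dL^2\Delta\delta^{-1}\epsilon^{-3})$ of Ref. 6, up to logarithms. That result concerns only $\Gamma(g,B(X,\delta))$, but it allows random Lipschitz constants with a bounded second moment. Its optimality for noisy oracles is discussed there. Deterministic methods need exponentially many queries already for $\Gamma$ (Refs. 23–24).

We now show that the factor $\Lambda$ cannot be avoided. Hiding a cone of descent is the idea of Ref. 10. What we add is a substitution that makes the objective linear, with a volume distortion close to the reciprocal of the measure of the cone.

**Theorem 4.2.** There is an absolute constant $C$ with the following property. Let $d\ge2$ and $\Lambda=121d(2/\sqrt3)^d$. Consider a randomized algorithm that makes at most $\Lambda/(242d)-1$ queries, each returning $g(x)$ and an element of $\partial g(x)$ selected by the oracle. Then, there are a 7-Lipschitz function $g$ with $g(0)-\inf g=1$, and such an oracle, for which the output $X$ has the following property with probability at least $1/2$: some $(Cd,\Lambda)$-substitution $\Psi:V\to B(X,1/7)$ satisfies $\Gamma(g\circ\Psi,V)=1$.

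**Proof.** For a unit vector $v$, put

$$h_v(x)=\min\{\|x\|,\ 3\|x\|-4v^Tx\},\qquad g_v=\max\{h_v,-1\}.$$

We first make $h_v$ linear. Write

$$x=r(v\cos t+w\sin t),$$

where $r\ge0$, $t\in[0,\pi]$, and $w$ is a unit vector orthogonal to $v$. Then, $h_v(x)=r\psi_1(t)$, where $\psi_1(t)=\min\{1,3-4\cos t\}$. Define

$$\psi_2(t)=\begin{cases}(2/\sqrt3)\,[1+2\pi/(3d)]\sin t,&0\le t\le\pi/3,\\ 1+(\pi-t)/d,&\pi/3\le t\le\pi/2,\\ [1+(\pi-t)/d]\sin t,&\pi/2\le t\le\pi,\end{cases}$$

and

$$\Xi(x)=r\,[\psi_1(t)v+\psi_2(t)w].$$

Let $Q=\psi_1'\psi_2-\psi_1\psi_2'$. For $t<\pi/3$, we have

$$Q=(2/\sqrt3)\,[1+2\pi/(3d)]\,(4-3\cos t).$$

For $t>\pi/3$, we have $Q=-\psi_2'$. It follows that

$$1/d\le Q\le6,\qquad1\le\psi_2(t)/\sin t\le(2/\sqrt3)(1+3/d).$$

Since $Q>0$, the curve $(\psi_1,\psi_2)$ turns strictly monotonically about the origin, from $(-1,0)$ to $(1,0)$ through the upper half-plane. Thus, $\Xi$ is a homeomorphism of $\mathbb R^d$.

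On the plane spanned by $v$ and $w$, the derivative of $\Xi$ has bounded entries and a determinant of modulus $Q$. On the orthogonal complement, it is multiplication by $\psi_2(t)/\sin t$. Hence, $\Xi$ is Lipschitz, $\Psi=\Xi^{-1}$ is $Cd$-Lipschitz, and

$$1/d\le|\det\nabla\Xi|=Q\,(\psi_2/\sin t)^{d-2}\le6e^3(2/\sqrt3)^d.$$

So, $\Psi$ has volume distortion at most $\Lambda$, and $h_v(\Psi(x))=v^Tx$.

Now choose $v$ uniformly at random. Outside the cone

$$C_v=\{x:v^Tx\ge\|x\|/2\},$$

the function $g_v$ coincides with the norm. Also, $g_v(0)=0$ and $0\in\partial g_v(0)$; we let the oracle return this subgradient at the origin. The part of $C_v$ in the unit ball lies in the closed ball of radius $\sqrt3/2$ about $v/2$. Hence, a fixed nonzero point belongs to $C_v$ with probability at most $(\sqrt3/2)^d$.

Run the algorithm on the norm, with the subgradient 0 at the origin. With probability at least $1/2$, neither a query nor the output lies in $C_v\setminus\{0\}$. In that event, the run on $g_v$ is the same, and $h_v(X)\ge0$. Then, $g_v=h_v$ on $B(X,1/7)$, so $g_v\circ\Psi$ has the constant gradient $v$ on $V=\Xi(B(X,1/7))$. By averaging, some fixed $v$ has the required property. □

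On these instances, Corollary 4.1 with $\delta=1/7$ and $\epsilon=1/(4Cd)$ achieves $\Gamma(g\circ\Psi,V)\le3/4$ for all $(Cd,\Lambda)$-substitutions with $\tilde O(\Lambda d^4)$ calls. Since $d=O(\log\Lambda)$, the upper and lower bounds agree up to powers of $\log\Lambda$.

## 5. Application to Optimization with Nonsmooth Equality Constraints

We return to the program $(\mathcal P)$, where $f$ and $F$ are locally Lipschitz.

### 5.1. Programs with an Implicit Function

Suppose that the feasible set of $(\mathcal P)$ is the graph of a Lipschitz function $y(\cdot)$ on $\mathbb R^m$, and put

$$g(z)=f(y(z),z).$$

The Clarke condition $0\in\partial g(z)$ is regarded in Ref. 1 as generally the sharpest of the six conditions compared there. Nevertheless, it does not imply all the others.

**Example 5.1.** Let

$$f(y,z)=y_2+|z_1-1|/4,\qquad F(y,z)=\big(y_1-|z_1|,\ y_2-|z_2-2y_1|\big).$$

The objective is smooth near the origin, and the $y$-block of every matrix in $\partial F(0)$ is unit triangular. The function $g$ is that of Example 2.1, so $0\in\partial g(0)$. The GKKT condition of $(\mathcal P)$ at the origin asks for $\lambda\in\mathbb R^2$ and $a,b\in[-1,1]$ with

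$$\lambda_1+2b\lambda_2=0,\qquad1+\lambda_2=0,\qquad1/4+a\lambda_1=0,\qquad b\lambda_2=0.$$

The second and fourth equations give $b=0$. The first then gives $\lambda_1=0$, and the third fails.

**Definition 5.1.** A formulation of $(\mathcal P)$ at $\bar z$ is a program

$$\min\tilde f(w),\quad\text{s.t. }\tilde F(w)=0,$$

in any finite number of variables, together with a bi-Lipschitz map $w(\cdot)$ from a neighborhood of $\bar z$ onto a neighborhood of $\bar w=w(\bar z)$ in its feasible set. We require that $\tilde f$ and $\tilde F$ be Lipschitz near $\bar w$ and that $\tilde f(w(z))=g(z)$. The constraint may be absent. The formulation is regular if every matrix in $\partial\tilde F(\bar w)$ has full row rank. Its GKKT condition is

$$0\in\partial\tilde f(\bar w)+\partial\tilde F(\bar w)^T\lambda,\quad\text{for some }\lambda.\tag{16}$$

Under the nonsingularity hypotheses of Ref. 1 on $F$ and on its smoothing, all six programs considered there are regular formulations. No consistency property of the smoothing is needed for this.

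**Theorem 5.1.** Suppose that the feasible set of $(\mathcal P)$ is a graph as above, that $g$ is $L$-Lipschitz, and that $g(z_0)-\inf g\le\Delta$. Then:

(a) the conclusion of Corollary 4.1 holds for $g$ with $d=m$, and each oracle call consists of two evaluations of $y(\cdot)$ and of $f$;

(b) let $Z_k$ be the output of Algorithm 4.1 with parameters $\delta_k\downarrow0$ and $\eta_k=\epsilon_k\le L$, where $\sum_k\epsilon_k^2<\infty$; almost surely, every accumulation point $\bar z$ of $(Z_k)$ satisfies $0\in\partial_Mg(\bar z)$ and the GKKT condition of every regular formulation at $\bar z$.

**Proof.** Part (a) is immediate.

Part (b). By Theorem 4.1 and Lemma 2.1(a), the series $\sum_k\theta(g,B(Z_k,\delta_k))^2$ has finite expectation. Its terms therefore tend to zero almost surely. By Corollary 3.1, $0\in\partial_Mg(\bar z)$.

By (1), there are $z_j\to\bar z$ and $c_j\downarrow0$ such that $z_j$ is a local minimizer of $g+c_j\|\cdot-z_j\|$. Consider a regular formulation, and let $\kappa$ be a Lipschitz constant of the inverse of $w(\cdot)$. For large $j$, the point $w_j=w(z_j)$ is a local minimizer of

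$$\tilde f+\kappa c_j\|\cdot-w_j\|$$

subject to $\tilde F=0$. The Clarke multiplier rule and chain rule (Ref. 2, Theorems 6.1.1 and 2.6.6) give a unit vector $(\alpha_j,\lambda_j)$, with $\alpha_j\ge0$, such that

$$\operatorname{dist}\big(0,\ \alpha_j\partial\tilde f(w_j)+\partial\tilde F(w_j)^T\lambda_j\big)\le\kappa c_j.$$

Pass to a limit $(\alpha,\lambda)$ along a subsequence. By upper semicontinuity,

$$0\in\alpha\,\partial\tilde f(\bar w)+\partial\tilde F(\bar w)^T\lambda.$$

Regularity excludes $\alpha=0$, and (16) follows. □

Suppose that another formulation is reduced by its own Lipschitz implicit function, possibly with a different choice of $m$ independent variables. Its reduced objective is then $g\circ\Psi$ for a bi-Lipschitz map $\Psi$. Thus, part (a) gives a guarantee at finite accuracy for all such implicit programs whose volume distortion is at most $\Lambda$.

### 5.2. Programs without an Implicit Function

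We now write $x=(y,z)$ and $d=n+m$, and we use only values of $f$ and $F$. The constraint qualification on a ball $U$ is

$$\theta(\lambda^TF,U)\ge\nu\|\lambda\|,\quad\text{for all }\lambda\in\mathbb R^n,\tag{17}$$

where $\nu>0$. It passes to smaller balls. It covers quantitative forms of both Clarke regularity and coherent orientation.

**Proposition 5.1.** Let $F$ be Lipschitz on a ball $U$.

(a) Suppose that, for some $(\kappa,\Lambda)$-substitution $\Psi:V\to U$, every matrix $A$ in $\operatorname{conv}\bigcup_{w\in V}\partial(F\circ\Psi)(w)$ satisfies $\|A^T\lambda\|\ge c\|\lambda\|$ for all $\lambda$. Then, (17) holds with $\nu=c/(\kappa\sqrt\Lambda)$.

(b) Let $M=\nabla_yF$. Suppose that, for some constant $J\ne0$,

$$\|M^{-1}\|\le\kappa,\qquad1\le(\det M)/J\le\Lambda\quad\text{a.e. on }U.\tag{18}$$

Then, for all unit vectors $\lambda$ and all $\epsilon\ge0$,

$$\theta_\epsilon(\lambda^TF,U)\ge\frac{1-\kappa\epsilon}{\kappa\sqrt\Lambda}.$$

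In particular, (17) holds with $\nu=1/(\kappa\sqrt\Lambda)$.

**Proof.** Part (a) follows from Theorem 3.1, since $\Gamma(\lambda^TF\circ\Psi,V)\ge c\|\lambda\|$.

Part (b). We may assume that $\kappa\epsilon<1$. Put

$$a=(\det M)/J,\qquad b=-a\,(M^{-1}\lambda,0)=-J^{-1}\big((\operatorname{adj}M)\lambda,0\big).$$

For smooth $F$, the Piola identity says that each column of $\operatorname{adj}M$ has zero divergence in $y$. This extends to Lipschitz $F$ by mollification and dominated convergence. Hence, $\operatorname{div}b=0$. Moreover, $\|b\|\le\kappa a$ and, for every $\epsilon$-Lipschitz function $h$,

$$b^T\nabla(\lambda^TF+h)\le-(1-\kappa\epsilon)a.$$

Apply Lemma 2.1(c). The last claim follows because $\theta$ is positively homogeneous in its first argument. □

**Theorem 5.2.** Let $f$ and $F$ be $L$-Lipschitz on $\mathbb R^d$, and let $0<\epsilon\le L$. Suppose that (17) holds on every ball of radius $\delta$, and that

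$$f(x_0)-\inf f+5L\|F(x_0)\|/\nu\le\Delta.$$

With an expected number

$$\tilde O\Big(\frac{dL^4}{\nu^2\epsilon^2}\Big(1+\frac\Delta{\epsilon\delta}\Big)\Big)$$

of evaluations of $(f,F)$, one can compute $X$ and $\lambda$ such that, with probability at least $3/4$,

$$\|F(X)\|\le\frac{4L^3\delta}{\nu\epsilon},\qquad\|\lambda\|\le\frac{4L}\nu,\qquad\theta(f+\lambda^TF,B(X,\delta))\le3\epsilon.$$

In that event, the same multiplier $\lambda$ satisfies

$$\Gamma\big((f+\lambda^TF)\circ\Psi,V\big)\le3\kappa\sqrt\Lambda\,\epsilon$$

for every $(\kappa,\Lambda)$-substitution $\Psi:V\to B(X,\delta)$.

**Proof.** Let $\rho=5L/\nu$ and $\tau=L^2\delta/\epsilon$. Define

$$h(t)=\max_{\|\lambda\|\le\rho}\big(\lambda^Tt-\tau\|\lambda\|^2/2\big).\tag{19}$$

Then, $0\le h(t)\le\rho\|t\|$, and $\nabla h(t)$ is the projection of $t/\tau$ onto the closed ball of radius $\rho$. By (3) and (17), $\nu\le L$. Hence, the function $p=f+h\circ F$ is $(6L^2/\nu)$-Lipschitz, and $p(x_0)-\inf p\le\Delta$.

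Apply Algorithm 4.1 to $p$ with $\eta=\epsilon/2$. With probability at least $3/4$, we have $\theta(p,B(X,\delta))\le2\epsilon$. Put $\lambda=\nabla h(F(X))$. On $B(X,\delta)$,

$$\|\nabla p-\nabla(f+\lambda^TF)\|\le L^2\delta/\tau=\epsilon.\tag{20}$$

This gives the bound on $\theta$. By (17) and Lemma 2.1(a),

$$\nu\|\lambda\|\le L+3\epsilon\le4L.$$

Thus, $\|\lambda\|<\rho$, which forces $F(X)=\tau\lambda$ and gives the bound on $\|F(X)\|$. The last claim follows from Theorem 3.1. □

### 5.3. Solution of the Equality Constraint

Evaluating $y(z)$ means solving a square system. A Lipschitz inverse may exist although the Clarke Jacobian contains singular matrices. In that case, the implicit smoothing theorem of Ref. 1 does not apply.

**Theorem 5.3.** Let $F:\mathbb R^n\to\mathbb R^n$ be $L$-Lipschitz, and suppose that $M=\nabla F$ satisfies (18) on $\mathbb R^n$. Given $L$, $\kappa$, $\Lambda$, and any $x_0$, one can find a point $X$ with

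$$\|F(X)\|\le\|F(x_0)\|/2$$

using an expected number $\tilde O(n(L\kappa)^4\Lambda)$ of evaluations of $F$.

**Proof.** Assume that $F(x_0)\ne0$. Put

$$\rho=1,\qquad\tau=\frac{\|F(x_0)\|}2,\qquad\epsilon=\frac1{4\kappa},\qquad\delta=\frac{\tau\epsilon}{L^2},\qquad\eta=\frac1{5\kappa\sqrt\Lambda}.$$

Since $L\kappa\ge1$, we have $\eta\le\epsilon\le L$. Apply Algorithm 4.1 to $p=h\circ F$, with $h$ as in (19) and $\Delta=2\tau$. Here, $\Delta/(\epsilon\delta)=32(L\kappa)^2$, so (9) gives the stated cost for one run.

With probability at least $3/4$, we have $\theta_\epsilon(p,B(X,\delta))\le2\eta$. Suppose that this holds and that $\|F(X)\|>\tau$. Then, $\lambda=\nabla h(F(X))$ is a unit vector. By (20), with $f=0$, and Proposition 5.1(b),

$$2\eta\ge\theta_{2\epsilon}(\lambda^TF,B(X,\delta))\ge\frac1{2\kappa\sqrt\Lambda}>2\eta,$$

a contradiction. Each run therefore succeeds with probability at least $3/4$. Success can be checked, and we repeat until it occurs. □

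The hypothesis holds for every $L$-Lipschitz homeomorphism of $\mathbb R^n$ with a $\kappa$-Lipschitz inverse and volume distortion at most $\Lambda$. Indeed, wherever such a map is differentiable, the sign of its Jacobian determinant equals its topological degree.

### 5.4. Overview of the Stationarity Conditions

We summarize the comparison as follows.

(i) The Clarke conditions of $(\mathcal P)$ and of its implicit program are not comparable. The condition $0\in\partial_Mg(\bar z)$ implies the GKKT conditions of all regular formulations, and it is exactly the limiting form of kernel stationarity.

(ii) Under (6), kernel stationarity can be reached with the number of noisy function values previously needed for Goldstein stationarity, up to logarithms.

(iii) At finite accuracy, stationarity after all substitutions of volume distortion $\Lambda$ costs a further factor $\Lambda$. By Theorem 4.2, no method with polynomially many queries can cover substitutions of unrestricted volume distortion.

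With gradient information, the Goldstein condition can be met at a cost independent of the dimension. We do not know whether the same is true of kernel stationarity.
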